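# Near-Minimax Detection of Individual Causal Mediation with Survival Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract:** Individualized mediation analysis estimates the mean indirect effect at each covariate value. This mean can vanish everywhere although the mediator changes the outcomes of many patients. We study the sharp null hypothesis that it changes no patient's event time before a fixed horizon. We assume independent structural errors, overlap, noninformative censoring, and known Hölder smoothness of the hazard and of a sufficiently smooth mediator density. We construct confidence intervals for the least proportion of mediated patients compatible with the data, simultaneously over covariate values and on average. The resulting tests attain the minimax separation rate, up to logarithmic factors, at every hypothesized proportion between zero and a small constant. Suppose covariates and mediators have total dimension $D$, and the hazard has smoothness $\beta$ in these variables and $\gamma$ in time. Up to logarithms, the rate for the sharp null is then $n^{-1/\{2+D/\beta+1/(2\gamma)\}}$. It is polynomially slower than the classical detection rate and polynomially faster than the rate for estimating the proportion. No model for treatment assignment or censoring is needed.

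*Key words and phrases:* Causal mediation analysis; Individualized causal effects; Minimax testing; Sharp null hypothesis; Time-to-event outcome.

## 1. Introduction

The first question of a mediation study is whether the proposed mediator transmits any of the effect, and in which patients. Huan, Song and Yuan (2024) ask this of ventricle expansion, as a route from the APOE-$\varepsilon4$ allele to the onset of Alzheimer's disease. They fit one conditional generator for the mediator and another for the event time, and compose them to estimate natural direct and indirect effects (Pearl, 2001) given covariates. Their theory concerns consistency of the generated distributions and leaves rates open.

These effects are still averages, within which benefit and harm can cancel. Imputed counterfactuals do not settle the question, because adversarial imputation determines only marginal laws (Tamano and Imaizumi, 2026). The hypothesis that expresses absence of mediation is the sharp mediational null of Miles (2023), under which every individual indirect effect is zero.

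Existing tests address other hypotheses. In linear models one tests whether a product of two coefficients vanishes, and optimal tests are known (Miles and Chambaz, 2021). Both natural nonparametric extensions fail for the sharp null. Testing the treatment–mediator and mediator–outcome links separately is invalid, and testing natural indirect effects is inconsistent on every outcome scale (Example 1). Kwon and Roth (2024) test the opposite extreme, that the whole effect is mediated. Coupling bounds for causal quantities involving mediators appear in Dawid, Murtas and Musio (2014) and, for mean path-specific effects, in Levis and Bonvini (2026). Kennedy et al. (2024) give minimax rates for conditional mean treatment effects. To our knowledge, no minimax theory exists for the sharp mediational null.

This paper provides one, under the independent-error, overlap, censoring and smoothness assumptions of Section 2.2. Let $D$ be the total dimension of covariates and mediators. Let $\beta$ and $\gamma$ be the smoothness of the hazard in these variables and in time. Up to logarithmic factors, the rates are $n^{-1/e}$ with the following $e$.

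| Problem | $e$ |
|---|---|
| Classical signal detection, for comparison | $2+\dfrac{D}{2\beta}+\dfrac1{2\gamma}$ |
| Detecting individual mediation | $2+\dfrac{D}{\beta}+\dfrac1{2\gamma}$ |
| Estimating the least mediated proportion | $2+\dfrac{D}{\beta}+\dfrac1{\gamma}$ |

Testing ordinarily halves the cost of every dimension (Ingster and Suslina, 2003). Here it halves only the cost of time. The reason is that the null requires survival curves to agree after an unknown rearrangement of mediator values, which may vary with the covariates. We also determine the whole transition between the last two rows.

The proofs draw on several known ideas. The hazard estimator is a local version of Aalen's (1980) least squares estimator, in the manner of Li and Doss (1995). Moment-matching lower bounds go back to Lepski, Nemirovski and Spokoiny (1999), and Kong and Valiant (2017) used Chebyshev nodes to separate moments from transport distance. Square-root transitions between testing and estimation occur in tolerant goodness-of-fit testing (Canonne et al., 2022; Kania et al., 2025). The main new construction is a pair of priors, one of which satisfies the sharp null exactly. It combines random phases in the mediator with random signs in time.

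Section 2 formulates the problem, Section 3 presents the method, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appended Supplementary Material.

## 2. Problem Formulation

### 2.1 Preliminary

Let $X\in[0,1]^d$ be covariates, $T\in\{0,1\}$ a treatment, and $M\in[0,1]^q$ a vector of mediators, with $d\ge0$ and $q\ge1$. Put $Z=(X,M)$ and $D=d+q$. The event time is $Y$ and the censoring time is $C$. We observe $n$ independent copies of $(X,T,M,\widetilde Y,\delta)$, where $\widetilde Y=Y\wedge C$ and $\delta=\mathbb I(Y\le C)$. Time is scaled so that the horizon is $1$.

Let $f_t(m\mid x)$ be the density of $M$ given $X=x$ and $T=t$. Given $Z=z$ and $T=1$, let $\lambda(y\mid z)$ be the hazard of $Y$ and let $F_z$ be the law of $Y\wedge1$. We call $F_z$ the *prognosis* at $z$.

We write TV for total variation distance, with values in $[0,1]$. Hölder norms include the supremum norms of the function and its lower derivatives. For a cost $c$ and densities $g_0,g_1$, let $W(c;g_0,g_1)$ be the infimum of $\mathbb E\,c(M_0,M_1)$ over couplings with $M_t\sim g_t$.

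### 2.2 General Assumptions

Fix $\alpha,\beta,\gamma>0$ and $B>2$.

**(I) [Independent errors]** The potential variables are $M(t)=g_M(X,t,U_M)$ and $Y(t,m)=g_Y(X,t,m,U_Y)$ for measurable $g_M,g_Y$. The variables $T,U_M,U_Y$ are mutually independent given $X$. Moreover, $M=M(T)$ and $Y=Y(T,M)$.

**(II) [Overlap]** The density of $X$ and the densities $f_0,f_1$ take values in $[1/B,B]$, and $P(T=t\mid X)\ge1/B$ for $t=0,1$.

**(III) [Noninformative censoring]** $C\perp\!\!\!\perp Y\mid(X,T,M)$, and $P(C\ge1\mid X,T,M)\ge1/B$.

**(IV) [Smoothness]** The hazard has $\beta$-Hölder norm at most $B$ in $z$ for each $y\in[0,1]$. It has $\gamma$-Hölder norm at most $B$ in $y\in[0,1]$ for each $z$. Each $f_t$ has $\alpha$-Hölder norm at most $B$ in $(x,m)$, where
$$D/\alpha\le D/\beta+1/(2\gamma).\tag{2.1}$$

Assumption (I) describes generators with separate noise for the two layers, as in the architecture of Huan, Song and Yuan (2024). It is stronger than the sequential ignorability they assume. Condition (2.1) holds whenever $\alpha\ge\beta$. The covariate density, propensity score and censoring law need not be smooth. Let $\mathcal P$ be the class of observed-data laws satisfying (I)–(IV).

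### 2.3 Problems

Among patients with covariates $x$, the proportion whose outcome is mediated is
$$p(x)=P\{Y(1,M(1))\wedge1\ne Y(1,M(0))\wedge1\mid X=x\}.$$
Our sharp null is $p(X)=0$ almost surely. It fixes the treatment at $1$, and relabeling the arms gives the other version. The function $p$ is not identified, but the following quantities are:
$$c_x(m,m')=\mathrm{TV}(F_{x,m},F_{x,m'}),\qquad \kappa(x)=W\{c_x;f_0(\cdot\mid x),f_1(\cdot\mid x)\},\qquad \bar\kappa=\mathbb E\,\kappa(X).$$
Here $\kappa(x)$ is a nested distance in the sense of Pflug and Pichler (2012). See Cheridito and Eckstein (2023) for such distances on causal graphs.

**Proposition 1.** *Let $P\in\mathcal P$. In each stratum $x$, the infimum of $p(x)$ over models satisfying (I) with the given mediator and outcome laws is $\kappa(x)$. The law $P$ is compatible with the sharp null if and only if $\bar\kappa=0$. Equivalently, for almost every $x$, the random prognosis $F_{x,M}$ has the same distribution under $f_0(\cdot\mid x)$ and $f_1(\cdot\mid x)$.*

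**Example 1.** Take no covariates, $q=1$ and $f_1=1$. Let treated event times have subdensity $\{1+\frac12\cos(2\pi m)\cos(2\pi y)\}/2$ on $[0,1]$.

(a) Let $f_0=1+\frac12\sin(2\pi m)$. The map $m\mapsto1-m$ preserves the prognosis and reverses the sign of $f_0-f_1$, so $\kappa=0$. Both links are present, yet the sharp null can hold.

(b) Let $f_0=1+\frac12\cos(4\pi m)$. Since $\cos(2\pi M)$ has mean zero in both arms, the two nested outcomes have the same law up to the horizon. But $\cos^2(2\pi M)$ has means $5/8$ and $1/2$, so $\kappa>0$. Some patients must have a nonzero indirect effect.

We therefore consider, for $\nu\ge0$,
$$H_0:\bar\kappa\le\nu\qquad\text{against}\qquad H_1:\bar\kappa\ge\nu+\rho,\tag{2.2}$$
and seek the smallest detectable $\rho$. The sharp null is the case $\nu=0$. Put $\ell=\log n$ and
$$\varepsilon_n=(\ell/n)^{1/\{2+D/\beta+1/(2\gamma)\}},\qquad \eta_n=(\ell/n)^{1/(2+D/\beta+1/\gamma)},$$
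$$\rho_n(\nu)=\varepsilon_n+\min\{\eta_n,\sqrt{\nu\eta_n}\}.$$

## 3. Method

All estimators are computed at the centers of a regular grid on $[0,1]^D$ of mesh $1/\lceil n^{1/\min(\alpha,\beta,1)}\rceil$, and are constant on its cells. The transport problems below are thus linear programs of size polynomial in $n$.

### 3.1 Outcome Layer

Split the sample into folds $0,1,2$ of size $n'=\lfloor n/3\rfloor$. Given a fold and an accuracy $a$, set
$$h=1/\lceil a^{-1/\beta}\rceil,\qquad L=\lceil a^{-1/\gamma}\rceil,\qquad n_h=n'h^D.$$
Partition $[0,1]^D$ into cubes $Q$ of side $h$. Let $b_Q$ be a fixed orthonormal basis of the polynomials of degree less than $\beta$ on the unit cube, transferred affinely to $Q$ and extended by zero. Write $R_i(u)=T_i\mathbb I(\widetilde Y_i\ge u)$ and $N_i(u)=T_i\delta_i\mathbb I(\widetilde Y_i\le u)$. For $z\in Q$, with sums over the fold, define
$$G_Q(u)=\frac1{n_h}\sum_iR_i(u)b_Q(Z_i)b_Q(Z_i)^\top,\qquad w_i(z,u)=\frac{R_i(u)}{n_h}\,b_Q(z)^\top G_Q(u)^{-1}b_Q(Z_i).$$
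Set the weights to zero if the least eigenvalue of $G_Q(u)$ is below $B^{-4}e^{-B}/2$, or if $Q$ contains more than $2B^2n_h$ observations of the fold.

Let $\Pi(y,u)$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $\gamma$ on $L$ equal subintervals of $[0,1]$. The hazard estimator is
$$\widehat\lambda(y\mid z)=\sum_i\int_0^1\Pi(y,u)\,w_i(z,u)\,dN_i(u).\tag{3.1}$$
Compute $\widehat\lambda_0$ on fold $0$ with $a=\eta_n$. Compute $\widehat\lambda_1,\widehat\lambda_2$ on folds $1,2$ with $a=\varepsilon_n$.

We use two costs. The first, $\widehat c_{1,x}(m,m')$, is the total variation distance between the laws of $Y\wedge1$ under the hazards $\widehat\lambda_0(\cdot\mid x,m)_+$ and $\widehat\lambda_0(\cdot\mid x,m')_+$. For the second, let
$$\widehat\Delta_j=\widehat\lambda_j(\cdot\mid x,m)-\widehat\lambda_j(\cdot\mid x,m'),\qquad S=\{y\in[0,1]:|\widehat\Delta_0(y)|\le4A_0\eta_n\},$$
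where $A_0$ is a constant, and put
$$\widehat c_{2,x}(m,m')=\Big(\int_S\widehat\Delta_1\widehat\Delta_2\Big)_+^{1/2}+\int_{S^c}|\widehat\Delta_0|.\tag{3.2}$$
The cross product detects differences between two curves that are too small to be estimated at any single time.

### 3.2 Mediator Layer

Use cubes of side $h_M=1/\lceil\varepsilon_n^{-1/\alpha}\rceil$. Let $v_{ti}(x)$ be the least squares weights for fitting a polynomial of degree less than $\alpha$ to the arm-$t$ observations in the covariate cube containing $x$. Set them to zero if the design is singular. Let $\Pi_M$ be the projection kernel for piecewise polynomials of degree less than $\alpha$ on the mediator cubes.

Define $\widehat f_t(\cdot\mid x)$ as the positive part of $\sum_iv_{ti}(x)\Pi_M(\cdot,M_i)$, normalized to be a density. Use the uniform density if the positive part vanishes.

### 3.3 Intervals and Tests

For $j=1,2$, let $\widehat\kappa_j(x)=W\{\widehat c_{j,x};\widehat f_0(\cdot\mid x),\widehat f_1(\cdot\mid x)\}$. For a constant $A$, let $I(x)$ be the set of $k\in[0,1]$ such that
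$$|\widehat\kappa_1(x)-k|\le A\eta_n,\qquad k\le A\{\widehat\kappa_2(x)+\varepsilon_n\},\qquad \widehat\kappa_2(x)\le A(\varepsilon_n+k+\sqrt{k\eta_n}).\tag{3.3}$$
This is a closed interval, which we replace by $[0,1]$ if it is empty. Define $\bar I$ in the same way from the averages $n^{-1}\sum_i\widehat\kappa_j(X_i)$. The test of (2.2) rejects when $\min\bar I>\nu$.

## 4. Convergence and Optimality

**Theorem 1.** *Under (I)–(IV), there are constants $A_0,A,K,n_0$, depending only on $(d,q,\alpha,\beta,\gamma,B)$, with the following property. For $n\ge n_0$ and every $P\in\mathcal P$, with probability at least $1-1/n$,*
$$\kappa(x)\in I(x)\quad\text{and}\quad|I(x)|\le K\rho_n\{\kappa(x)\}\qquad\text{for all }x\in[0,1]^d,$$
$$\bar\kappa\in\bar I\quad\text{and}\quad|\bar I|\le K\rho_n(\bar\kappa).$$
*For every $\nu\ge0$, both error probabilities of the test are at most $1/n$ in (2.2) with $\rho=2K\rho_n(\nu)$.*

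**Theorem 2.** *There are positive constants $B_0,\nu_0,c$, depending only on $(d,q,\alpha,\beta,\gamma)$, such that the following holds for $B\ge B_0$. For any sequence $\nu_n\in[0,\nu_0]$ and any tests $\phi_n$,*
$$\sup_{P\in\mathcal P:\ \bar\kappa\le\nu_n}\mathbb E_P\phi_n+\sup_{P\in\mathcal P:\ \bar\kappa\ge\nu_n+c\rho_n(\nu_n)/\ell^4}\mathbb E_P(1-\phi_n)\ge1-o(1).$$
*For $\nu_n=0$, the factor $\ell^4$ can be replaced by $\ell^2$. Both statements remain true in a randomized trial with known covariate and mediator laws and no censoring before the horizon.*

Up to logarithms, the minimax separation is therefore
$$\begin{cases}\varepsilon_n,&0\le\nu\le\varepsilon_n^2/\eta_n,\\ \sqrt{\nu\eta_n},&\varepsilon_n^2/\eta_n\le\nu\le\eta_n,\\ \eta_n,&\eta_n\le\nu\le\nu_0.\end{cases}$$

Two consequences concern individualized analysis. First, with probability at least $1-1/n$, the set $\{x:\min I(x)>0\}$ contains only strata in which some patients are mediated. It also contains every stratum with $\kappa(x)>K\varepsilon_n$, by (S.7) below. Theorem 2 shows that deciding whether anyone is mediated requires the same signal, up to logarithms. Pooling over covariates gives no polynomial gain in the worst case.

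Second, $\widehat\kappa_1$ is the statistic one would compute from a fitted pair of conditional generators. Its average estimates $\bar\kappa$ at rate $\eta_n$. By Theorem 2 with $\nu_n=\nu_0$, no estimator is uniformly better by more than a logarithmic factor. The cross product (3.2) nevertheless detects mediation at the polynomially smaller scale $\varepsilon_n$.

## 5. Discussion

Under independent errors, the data contain evidence about individual mediation that no natural indirect effect records. We have determined how much of this evidence is needed under (I)–(IV). Unknown treatment assignment and unknown censoring do not change the exponents.

The results have limits. The upper and lower bounds differ by powers of $\log n$. The procedure uses the smoothness indices and the bound $B$, and its constants have not been calibrated for practice. We have not determined the rate when (2.1) fails. Finally, $\kappa$ is a lower bound on the mediated proportion, so failure to reject does not show that mediation is absent.

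# Supplementary Material

Throughout, $n$ is large, $\varepsilon=\varepsilon_n$ and $\eta=\eta_n$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters of $\mathcal P$. Note that $\sqrt{\ell/n}\le\varepsilon\le\eta$.

## S1. Proof of Proposition 1

Fix $x$. By (I), given $(M(0),M(1))=(m,m')$, the two restricted outcomes have laws $F_{x,m}$ and $F_{x,m'}$. They differ with probability at least $c_x(m,m')$. Hence $p(x)\ge\kappa(x)$.

For the converse, $c_x$ is a continuous pseudometric, by (IV) and (S.5) below. Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5) gives
$$\kappa(x)=\sup\Big\{\int H(f_1-f_0):|H(m)-H(m')|\le c_x(m,m')\Big\}.\tag{S.1}$$
So $\kappa(x)$ is also the cost of transporting $(f_0-f_1)_+$ to $(f_1-f_0)_+$. For a continuous cost and an atomless source, the infimum over transport maps equals the infimum over couplings (Pratelli, 2007).

Choose a nearly optimal map $\sigma:\{f_0>f_1\}\to\{f_1>f_0\}$. Put $M(1)=M(0)$ on the common mass $f_0\wedge f_1$, and $M(1)=\sigma(M(0))$ on the rest. Outside $\{f_0>f_1\}$, generate $Y(1,m)\wedge1$ by its quantile function. Inside this set, use further noise to draw it from a maximal coupling with $Y(1,\sigma(m))\wedge1$. The domain and range of $\sigma$ are disjoint, so this is well defined. In this model $p(x)$ equals the cost of $\sigma$.

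Optimal couplings exist by compactness. Thus $\kappa(x)=0$ implies that the two prognosis distributions agree. Conversely, suppose they agree for almost every $x$. Draw $M(0)$ from $f_0$. Then draw $M(1)$ from the regular conditional law of the treated mediator given $(X,F_{X,M})=(X,F_{X,M(0)})$. This has the correct marginals and zero cost. Generating all outcomes by quantile functions of one uniform variable gives $p(X)=0$. ∎

## S2. Proof of Theorem 1

We intersect polynomially many events, indexed by cubes, basis functions and pairs of grid points. Each has failure probability at most $n^{-J}$, where $J$ can be made as large as needed by increasing constants. Their intersection therefore has probability at least $1-1/n$. Until Step 4, all values of $z$ are grid points.

**Step 1: bias and noise of (3.1).** By (II)–(IV), the least eigenvalue of $\mathbb EG_Q(1)$ is at least $B^{-4}e^{-B}$. The expected count in $Q$ is at most $B^2n_h$. For both choices of $a$, the number $n_h$ grows as a power of $n$. Also, $G_Q(u)$ decreases in $u$ in the matrix order. Bernstein's inequality, applied to the counts and the entries of $G_Q(1)$, shows that the rule setting the weights to zero is never used, outside an event of negligible probability.

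The weights are predictable. They vanish outside $Q$ and always satisfy $\max_i|w_i|\lesssim1/n_h$ and $\sum_i|w_i|\lesssim1$. By (III), $\mathcal M_i(y)=N_i(y)-\int_0^yR_i(u)\lambda(u\mid Z_i)\,du$ is a martingale. Write
$$\widehat\lambda=\lambda+b+e,\qquad e(y\mid z)=\sum_i\int_0^1\Pi(y,u)w_i(z,u)\,d\mathcal M_i(u).$$
The weights reproduce polynomials of degree less than $\beta$, so $\sum_iw_i(z,u)\lambda(u\mid Z_i)=\lambda(u\mid z)+O(h^\beta)$. The projection $\Pi$ is bounded on $L^1$, $L^2$ and $L^\infty$ uniformly in $L$, and $\|\Pi\lambda-\lambda\|_\infty\lesssim L^{-\gamma}$. Hence $\|b\|_\infty\lesssim a$.

We use the following inequality (van de Geer, 1995, Lemma 2.1). A martingale starting at zero, with jumps bounded by $k$ and predictable variation at most $V$, exceeds $t$ in absolute value with probability at most $2\exp[-t^2/\{2(V+tk)\}]$.

For a fixed bounded $g$, we have $\int ge=\sum_i\int(\Pi g)w_i\,d\mathcal M_i$. Event times have no ties, so the jumps are $O(\|g\|_\infty/n_h)$. The predictable variation is $O(\|g\|_2^2/n_h)$. With the required probability,
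$$\Big|\int ge\Big|\lesssim\|g\|_2\sqrt{\ell/n_h}+\|g\|_\infty\,\ell/n_h.\tag{S.2}$$
By conditioning, this also holds when $g$ is computed from other folds.

Put $v=L\ell/n_h$. Apply (S.2) to the orthonormal Legendre functions of the time bins, whose supremum norms are $O(\sqrt L)$. Only boundedly many are nonzero at any time, so $\|e\|_\infty\lesssim\sqrt v+v$. The bounds on the weights and counts also give $\|e\|_1\lesssim1$. Use $\|e\|_2^2\le\|e\|_\infty^2$ when $v\le1$, and $\|e\|_2^2\le\|e\|_1\|e\|_\infty$ when $v>1$. This gives
$$\|e\|_\infty\lesssim\sqrt v+v,\qquad\|e\|_2\lesssim\sqrt v.\tag{S.3}$$

On fold $0$ we have $v\asymp\eta^2$. Choose $A_0$ so that $\|\widehat\lambda_0-\lambda\|_\infty\le A_0\eta$ at all grid points. On folds $1$ and $2$ we have instead
$$\sqrt{v\ell/n_h}=\ell\sqrt L/n_h\asymp\varepsilon^2,\qquad \ell/n_h\lesssim\varepsilon^2.\tag{S.4}$$

**Step 2: the cross product.** Fix $(x,m,m')$. Let $\Delta=\lambda(\cdot\mid x,m)-\lambda(\cdot\mid x,m')$ and $\tau^2=\int_S\Delta^2$. For $j=1,2$, write $\widehat\Delta_j=\Delta+b_j+e_j$, where $b_j,e_j$ are differences of the terms in Step 1. They depend only on fold $j$, while $S$ depends only on fold $0$.

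Expand $\int_S\widehat\Delta_1\widehat\Delta_2$ into four terms. The first is
$$\int_S(\Delta+b_1)(\Delta+b_2)=\tau^2+O(\tau\varepsilon+\varepsilon^2).$$
The function $g=\mathbb I_S(\Delta+b_1)$ has $\|g\|_2\lesssim\tau+\varepsilon$ and $\|g\|_\infty\lesssim1$. By (S.2) and (S.4), $\int ge_2=O(\tau\varepsilon+\varepsilon^2)$. The same holds with the folds exchanged. Finally, (S.2) with $g=\mathbb I_Se_1$, followed by (S.3) and (S.4), gives
$$\Big|\int_Se_1e_2\Big|\lesssim\sqrt{v\ell/n_h}+(\sqrt v+v)\ell/n_h\lesssim\varepsilon^2.$$
Thus $\int_S\widehat\Delta_1\widehat\Delta_2=\tau^2+O(\tau\varepsilon+\varepsilon^2)$, and the first term of (3.2) is $\tau+O(\varepsilon)$.

**Step 3: the costs.** We first show that
$$c_x(m,m')\le\|\Delta\|_1\le e^B(2+B)\,c_x(m,m').\tag{S.5}$$
For the first inequality, realize both event times as the first points of one planar Poisson process under the two hazard graphs. They agree up to time $1$ unless a point falls between the graphs. For the second, let $p,p'$ be the two densities and $\bar F,\bar F'$ the survival functions. Then $\lambda-\lambda'=\{p-p'+\lambda'(\bar F'-\bar F)\}/\bar F$, where $\bar F\ge e^{-B}$, $\int|p-p'|\le2c_x$ and $|\bar F-\bar F'|\le c_x$.

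The Poisson argument applies to any nonnegative integrable hazards, so $|\widehat c_{1,x}-c_x|\le2A_0\eta$.

Next, $\|\widehat\Delta_0-\Delta\|_\infty\le2A_0\eta$. On $S$ this gives $|\Delta|\le6A_0\eta$, so
$$\int_S|\Delta|\le\tau\le(6A_0\eta\|\Delta\|_1)^{1/2}.$$
Off $S$ it gives $\frac23|\Delta|\le|\widehat\Delta_0|\le2|\Delta|$. Combining these bounds with Step 2 and (S.5),
$$|\widehat c_{1,x}-c_x|\lesssim\eta,\qquad c_x\lesssim\widehat c_{2,x}+\varepsilon,\qquad\widehat c_{2,x}\lesssim\varepsilon+c_x+\sqrt{\eta c_x}.\tag{S.6}$$

**Step 4: the mediator densities.** Rounding to the grid changes $\lambda$, $f_t$ and $c_x$ by $O(1/n)$. Hence (S.6) holds for all $(x,m,m')$.

As in Step 1, the weights $v_{ti}$ reproduce polynomials, are $O\{1/(nh_M^d)\}$, and have bounded absolute sum. Condition on covariates and treatments. The estimator $\sum_iv_{ti}(x)\Pi_M(m,M_i)$ has bias $O(h_M^\alpha)=O(\varepsilon)$. Its variance and each summand are $O\{1/(nh_M^D)\}$. By (2.1), $\ell/(nh_M^D)\lesssim\varepsilon^2$, so Bernstein's inequality gives uniform error $O(\varepsilon)$. Taking the positive part and normalizing preserves this order.

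**Step 5: the intervals.** Replacing a marginal by one at total variation distance $t$ changes a transport cost by at most $t$ times the supremum of the cost. This follows by gluing with a maximal coupling. The costs in (S.6) are bounded, so replacing $\widehat f_t$ by $f_t$ changes $\widehat\kappa_j(x)$ by $O(\varepsilon)$.

Integrate the first two inequalities of (S.6) against arbitrary couplings. Integrate the third against an optimal coupling for $c_x$, and apply Jensen's inequality. It follows that $k=\kappa(x)$ satisfies (3.3) when $A$ is large enough.

By Jensen's inequality again, the averaged inequalities hold with $k=\kappa_n=n^{-1}\sum_i\kappa(X_i)$. Since $\operatorname{Var}\kappa(X)\le\bar\kappa$, Bernstein's inequality gives $|\kappa_n-\bar\kappa|\lesssim\sqrt{\bar\kappa\ell/n}+\ell/n$. Therefore $|\kappa_n-\bar\kappa|\lesssim\varepsilon$ and $\kappa_n\lesssim\bar\kappa+\varepsilon^2$. After enlarging $A$, we obtain $\bar\kappa\in\bar I$.

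Let $[k,k']$ be any of these intervals. The first condition in (3.3) gives $k'-k\le2A\eta$. If $k\le\eta$, the other two give $k'\le A\varepsilon+A^2(\varepsilon+2\sqrt{k\eta})$. In both cases,
$$k'-k\le K\rho_n(k).\tag{S.7}$$
Since $\rho_n$ is nondecreasing, the length bounds follow.

On the same event, $H_0$ implies $\min\bar I\le\nu$, so the test accepts. Conversely, acceptance and (S.7) imply $\bar\kappa\le\nu+K\rho_n(\nu)$, which excludes $H_1$. ∎

## S3. Proof of Theorem 2

### S3.1 A Submodel

Let $X$ be uniform, let $T$ be an independent fair coin, and let $C=1$. Fix the control outcome law. Choose a smooth function $\chi$ supported in $(0,\frac12)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac18,\frac38]$. Set
$$f_1=1,\qquad f_0(m)=1-\tfrac12\{\chi(m_1)-\chi(m_1-\tfrac12)\}.$$
Then $f_1-f_0$ equals $\frac12$ on the *left slab* $m_1\in[\frac18,\frac38]$ and $-\frac12$ on the *right slab* $m_1\in[\frac58,\frac78]$.

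Treated event times have subdensity $\{1+u(z,y)\}/2$ on $[0,1]$, where $|u|\le\frac12$ and $\int_0^1u(z,y)\,dy=0$. Let $F_\circ$ be the prognosis for $u=0$. Then
$$\mathrm{TV}(F_z,F_\circ)=\tfrac14\int_0^1|u(z,y)|\,dy.\tag{S.8}$$
The hazard is $(1+u)/(2-y-\int_0^yu)$, and its denominator is at least $1$. If $u$ has bounded Hölder norms of order $\beta$ in $z$ and $\gamma$ in $y$, the law belongs to $\mathcal P$ for $B\ge B_0$.

Fix a smooth product function $\psi$ supported in $(0,1)^D$, whose factors take values in $[0,1]$, such that $\psi=1$ on a set of volume at least $0.9$. Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. For an amplitude $a\to0$, now set
$$h=1/(8\lceil a^{-1/\beta}\rceil),\qquad L=\lceil a^{-1/\gamma}\rceil,\qquad r=2\lceil5\ell\rceil.$$
Partition $[0,1]^D$ into cubes $Q$ of side $h$, and let $\psi_Q$ be $\psi$ transferred to $Q$. Put $\varphi_l(y)=\varphi(2Ly-l+1)$ for $1\le l\le L$. These functions have disjoint supports in $[0,\frac12]$. Every sum $a\sum_{Q,l}\theta_{Q,l}\psi_Q\varphi_l$ with $|\theta_{Q,l}|\le1$ has bounded Hölder norms of the required orders.

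We may take the sample size to be Poisson with mean $2n$, since it exceeds $n$ with probability $1-o(1)$. The treated events $(Z,Y)$ with $Y\le1$ then form a Poisson process of intensity $(n/2)(1+u)$. The other data are independent of this process, and their law does not involve $u$.

Restrict the process to a region where $u$ and $u'$ integrate to zero. The likelihood ratio against $u=0$ is $\Lambda_u=\prod(1+u)$, the product being over the observed points. The Poisson product formula gives
$$\mathbb E_\circ\Lambda_u\Lambda_{u'}=\exp\Big(\frac n2\int uu'\Big).\tag{S.9}$$

In each case below we construct two priors whose mixtures have total variation distance $o(1)$. Each prior gives probability $1-o(1)$ to its hypothesis. The two maximal error probabilities of any test then sum to at least $1-o(1)$.

### S3.2 The Sharp Null

Take $a=\varepsilon/\ell$. Over each covariate cube, each slab contains $h^{-q}/4$ cubes. From these form $\lfloor h^{-q}/(4r)\rfloor\ge h^{-q}/(8r)$ disjoint blocks. Each block consists of $r$ left cubes $Q_1,\dots,Q_r$ and $r$ right cubes $Q_1',\dots,Q_r'$. With $\theta_j=2\pi j/r$, define on the block
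$$u(z,y)=a\Big\{\sum_{l=1}^L\sigma_l\varphi_l(y)\Big\}\sum_{j=1}^r\Big\{\cos(\theta_j)\psi_{Q_j}(z)+\cos(\theta_j+\omega)\psi_{Q_j'}(z)\Big\}.\tag{S.10}$$
Put $u=0$ outside the blocks. The $\sigma_l$ are independent uniform signs. The phase $\omega$ is independent of them. Under the first prior its law $\pi_0$ is uniform on $\{\theta_j\}$, and under the second its law $\pi_1$ is uniform on $\{\theta_j+\pi/r\}$. Different blocks are independent.

**The first prior satisfies the null exactly.** In each block, the coefficients of the right cubes are a cyclic permutation of those of the left cubes. At every $x$, their contributions to the image of $f_1-f_0$ under $m\mapsto F_{x,m}$ cancel. Outside the blocks the prognosis is $F_\circ$, and $f_1-f_0$ integrates to zero there. Hence $\kappa(x)=0$ for every $x$.

**The second prior is separated from the null.** Let $g(t)$ be the distance from $t$ to $\{\cos(\theta_j+\pi/r):1\le j\le r\}$. This function is 1-Lipschitz, it is even because $r$ is even, and $0\le g\le\pi/r$ on $[-1,1]$. The nearest point to $\cos\theta_j$ is one of $\cos(\theta_j\pm\pi/r)$. Therefore
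$$\sum_{j=1}^rg(\cos\theta_j)=\frac\pi r\sum_{j=1}^r|\sin\theta_j|+O(1/r)\longrightarrow2,$$
and this sum is eventually at least $1$.

Put $a'=a\|\varphi\|_1/8$. In (S.1), take
$$H(m)=a'g\{\mathrm{TV}(F_{x,m},F_\circ)/a'\}.$$
By (S.8), the argument of $g$ is the absolute value of the sum over $j$ in (S.10).

Consider an $x$ at which the covariate factors of $\psi_Q$ equal $1$. Such $x$ have probability at least $0.9$. The integral of $H$ over the left cubes of a block is at least $0.9a'h^q$. On the right cubes, $H$ vanishes wherever $\psi_{Q_j'}=1$, so its integral is at most $0.1\pi a'h^q$. The region outside the blocks contributes zero to (S.1). Hence
$$\kappa(x)\ge\frac12\cdot\frac{a'h^q}2\cdot\frac{h^{-q}}{8r},\qquad\text{and so}\qquad\bar\kappa\gtrsim\varepsilon/\ell^2.\tag{S.11}$$

**The mixtures are close.** Let $\bar\Lambda_0,\bar\Lambda_1$ be the averaged likelihood ratios for one block, and put
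$$s=\frac{na^2h^D\|\psi\|_2^2\|\varphi\|_2^2}{4L}.\tag{S.12}$$
We have $\sum_j\cos(\theta_j+\omega)\cos(\theta_j+\omega')=(r/2)\cos(\omega-\omega')$. The exponent in (S.9) is therefore
$$sr\,t\sum_l\sigma_l\sigma_l',\qquad t=\frac{1+\cos(\omega-\omega')}2\in[0,1].$$
Averaging over the signs gives
$$\mathbb E_\circ(\bar\Lambda_0-\bar\Lambda_1)^2=\iint\cosh^L(srt)\,d(\pi_0-\pi_1)(\omega)\,d(\pi_0-\pi_1)(\omega').$$

Write $\cosh^L(srt)=\sum_k\mu_kt^k$, where $\mu_k\ge0$. As a function of $\omega$, $t^k$ is a trigonometric polynomial of degree $k$. The laws $\pi_0$ and $\pi_1$ agree on all such polynomials of degree less than $r$. Thus
$$\mathbb E_\circ(\bar\Lambda_0-\bar\Lambda_1)^2\le2\sum_{k\ge r}\mu_k\le2^{1-r}\cosh^L(2sr)\le2^{1-r}\exp(2s^2r^2L).$$
By the choice of $a$,
$$s\sqrt{rL}\asymp n\sqrt r\,a^{2+D/\beta+1/(2\gamma)}\lesssim\sqrt r/\ell\longrightarrow0.$$
The exponent $2s^2r^2L$ is therefore $o(r)$, and the total variation distance for one block is eventually at most $e^{-r/5}\le n^{-2}$. There are at most $h^{-D}\le n$ independent blocks, so the total distance is at most $1/n$. This proves the assertion for $\nu_n=0$.

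The same priors cover $\nu_n\le\varepsilon^2/\eta$. In that range $\rho_n(\nu_n)\le2\varepsilon$. Also $\nu_n=o(\varepsilon/\ell^2)$, because $\varepsilon/\eta$ is polynomially small, so (S.11) gives the required separation.

### S3.3 Positive Proportions

Now let $\varepsilon^2/\eta<\nu_n\le\nu_0$, and put $\nu'=\min(\nu_n,\eta)$. Then $\rho_n(\nu_n)\le2\sqrt{\nu'\eta}$. Take
$$a=\eta/\ell,\qquad t=\nu'/(\eta\ell^4),\qquad v_0=t/r^2.$$

Markov's polynomial inequality states that $\|p'\|_\infty\le2r^2\|p\|_\infty$ on $[0,1]$ for polynomials $p$ of degree at most $r$. On these polynomials, the functional $p\mapsto p(v_0)-p(0)$ thus has norm at most $2t$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\zeta$ on $[0,1]$ with $\zeta^+([0,1])=\zeta^-([0,1])\le t$.

Let $\pi_0$ be the normalization of $\zeta^+$ plus a unit mass at $0$. Let $\pi_1$ be the normalization of $\zeta^-$ plus a unit mass at $v_0$. They have the same first $r$ moments, and
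$$\int\sqrt v\,d\pi_0(v)\le t,\qquad\pi_1(\{v_0\})\ge\tfrac12.$$

There are $J=Lh^{-D}/4$ pairs $(Q,l)$ with $Q$ in the left slab. We have $J\to\infty$ and $J\le n$. Under prior $j\in\{0,1\}$, draw independent $V_{Q,l}\sim\pi_j$ and independent uniform signs $\sigma_{Q,l}$, and set
$$u(z,y)=a\sum_{Q,l}\sigma_{Q,l}\sqrt{V_{Q,l}}\,\psi_Q(z)\varphi_l(y)+b\,\chi(m_1)\varphi(2y-1).$$
The number $b\in[0,\frac12]$ is chosen below. The two terms have disjoint supports in time.

The prognosis is $F_\circ$ wherever $f_0>f_1$. Leaving the common mass in place, and using (S.1) with $H(m)=\mathrm{TV}(F_{x,m},F_\circ)$ for the reverse inequality, we obtain
$$\kappa(x)=\int(f_1-f_0)_+\,\mathrm{TV}(F_{x,m},F_\circ)\,dm.$$
By (S.8), there are fixed constants $c_1,c_2>0$ such that
$$\bar\kappa=\Xi+c_2b,\qquad\Xi=\frac{c_1a}J\sum_{Q,l}\sqrt{V_{Q,l}}.$$
Set $\nu_0=c_2/2$, and choose $b$ so that $c_2b=\nu_n-\nu'\ell^{-9/2}$.

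Under the first prior, $\mathbb E\,\Xi\le c_1\nu'\ell^{-5}$. By Markov's inequality, $\bar\kappa\le\nu_n$ with probability $1-o(1)$.

Under the second prior, at least $J/4$ of the variables equal $v_0$ with probability $1-o(1)$. On this event, $\Xi\gtrsim a\sqrt t/r\asymp\sqrt{\nu'\eta}/\ell^4$. Since $\nu'\le\sqrt{\nu'\eta}$, the term $\nu'\ell^{-9/2}$ is of smaller order. Hence $\bar\kappa\ge\nu_n+c\rho_n(\nu_n)/\ell^4$ for a small constant $c>0$.

It remains to compare the mixtures. They agree outside the $J$ cells. With the present $a$, the number $s$ in (S.12) satisfies $s\asymp na^{2+D/\beta+1/\gamma}\lesssim1/\ell$. For one cell, (S.9) averaged over the signs equals $\cosh(s\sqrt{VV'})$. Consequently,
$$\mathbb E_\circ(\bar\Lambda_0-\bar\Lambda_1)^2=\sum_{k>r}\frac{s^{2k}}{(2k)!}\Big\{\int v^k\,d(\pi_0-\pi_1)\Big\}^2\le e^{-r}.$$
The cells are independent, so the total variation distance is at most $Je^{-r/2}\to0$. All bounds are uniform in $\nu_n$, which completes the proof. ∎
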